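# Sharp Limits of History-Aware High-Order Tensor Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** History-aware adaptive regularization (HAR) tunes a $p$th-order tensor method with Lipschitz estimates computed from past function values. We ask whether any use of these estimates can replace knowledge of the Lipschitz constant $L$. For nonconvex objectives and $p\ge2$, the answer is no. If $L$ is known up to a factor $\bar\kappa$, every deterministic rule driven by the estimates is slower than the tuned method by a factor $\Omega(\log\bar\kappa)$. A rule that never lowers its parameter loses $\Omega(\bar\kappa^{1/(p+1)})$. Both bounds are attained.

We also determine the exact first-order complexity of HAR for $p\ge2$. With a $\nu$-Hölder $p$th derivative, initial gap $\Delta$ and initial guess $H_0$, it is $\Theta\big(\Delta H_0^{-1}(L/\epsilon)^{(p+1)/(p+\nu-1)}\big)$ for every memory budget. The lower bound extends to classical adaptive cubic and $p$th-order regularization, so these methods are not universal. For the curvature tolerance, the corresponding loss of HAR starts exactly at $p=4$. On convex objectives HAR is universal, and in the nonconvex case a corrected estimate removes the loss.

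## 1 Introduction

### 1.1 Motivation

A $p$th-order tensor method minimizes a Taylor polynomial plus a regularizer of weight $\sigma_k$. If the Lipschitz constant $L$ of the $p$th derivative is known, the choice $\sigma_k\asymp L$ reaches gradient norm $\epsilon$ in $O(\Delta L^{1/p}\epsilon^{-(p+1)/p})$ iterations. This is optimal (Carmon et al., 2020).

He et al. (2025) dispense with $L$ by measuring the Taylor error in function value at every step. Their method HAR sets $\sigma_k$ proportional to the largest resulting estimate. Its variants HAR-C and HAR-S keep a limited history, and are analyzed for budgets above a threshold that depends on $L$. For $H_0\le L$, the guarantee is
$$
O\big(\Delta H_0^{-1}(L/\epsilon)^{(p+1)/p}\big).
$$
The power of $\epsilon$ is optimal, but the bound exceeds the tuned one by the factor $L/H_0$.

This factor looks like slack in the analysis. When the Taylor model predicts function values accurately, a small parameter should simply permit longer steps. We show that the factor is real, and we answer the broader question behind it:

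> *How close to the tuned method can one get with the best possible use of the history of local Lipschitz estimates?*

### 1.2 Main contributions

The table gives the worst-case slowdown relative to the tuned method, for the gradient norm, Lipschitz derivatives and $p\ge2$.

| Choice of $\sigma_k$ | Slowdown | Result |
|---|---|---|
| HAR, HAR-C, HAR-S, any budget | $\Theta(L/H_0)$ | Corollary 4.1 |
| Classical ratio test or line search, floor $\sigma_{\min}$ | $\Omega(L/\sigma_{\min})$ | Corollary 4.2 |
| Best nondecreasing estimate-driven rule | $\Theta(\bar\kappa^{1/(p+1)})$ | Theorem 4.3 |
| Best estimate-driven rule | $\Theta(\log\bar\kappa)$ | Theorem 4.3 |
| HAR with a corrected estimate | $\Theta(1)$ | Theorems 5.1, 5.2 |

The obstruction is a gradient that reappears at each step in a direction of high curvature. It prevents stationarity while leaving every estimate equal to zero.

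We also settle the question of He et al. (2025) about Hölder smoothness. HAR adapts to the Hölder exponent on convex problems and when $p=1$. On nonconvex problems with $p\ge2$ it loses a power of $\epsilon$. Finally, their budget condition is unnecessary for convergence, and we quantify the cost of small budgets.

### 1.3 Related works

**Adaptive high-order methods.** The bounds for the line search of Nesterov and Polyak (2006), for ARC (Cartis et al., 2011) and for AR$p$ (Birgin et al., 2017) all contain the reciprocal of a parameter floor. Hamad and Hinder (2022) drew attention to the suboptimal dependence on $L$ in bounds for adaptive methods. They improved it for a trust-region method by using the gradient at the trial point. The universal methods of Grapiglia and Nesterov (2017, 2020) and Cartis et al. (2019) also test that gradient. Fang et al. (2026) give a parameter-free cubic method with sharp dependence on the problem constants. These works design methods with better upper bounds. We prove that the function-value rules do not satisfy those bounds.

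**Slow examples.** Cartis et al. (2010, 2020) and Toint (2024) show, by interpolation along a prescribed trajectory, that the tuned powers of $\epsilon$ are sharp. We borrow this general strategy. Our examples force more iterations than the tuned bound, which for HAR with $p=2$ is impossible in one variable (Remark 4.1).

**Auto-conditioned first-order methods.** The running maximum and its analysis for $p=1$ come from Lan et al. (2024) and Yagishita and Ito (2025). We include that case for comparison.

## 2 Preliminaries

We minimize a function $f$ on a Euclidean space, without a composite term. Assume $f(x^0)-\inf f\le\Delta$ and
$$
\|D^pf(x)-D^pf(y)\|\le L\|x-y\|^\nu,\qquad \nu\in(0,1],\quad q:=p+\nu. \tag{1}
$$
Let $T_p(\cdot\,;x)$ be the Taylor polynomial at $x$. Given $\sigma_k>0$, iteration $k$ computes a global minimizer $d^k$ of
$$
\Omega_k(d)=T_p(x^{k-1}+d;x^{k-1})+\frac{\sigma_k}{(p+1)!}\|d\|^{p+1}.
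$$
The trial point is $z^k=x^{k-1}+d^k$, and $x^k$ is whichever of $z^k$ and $x^{k-1}$ has the smaller function value. The local estimate is
$$
H_k=(p+1)!\,\frac{f(z^k)-T_p(z^k;x^{k-1})}{\|d^k\|^{p+1}}.
$$
Consequently,
$$
f(x^{k-1})-f(z^k)=\big[\Omega_k(0)-\Omega_k(d^k)\big]+\frac{\sigma_k-H_k}{(p+1)!}\|d^k\|^{p+1}, \tag{2}
$$
where the bracket is nonnegative.

**Definition 2.1.** Let $\chi_1(x)=\|\nabla f(x)\|$ and $\chi_2(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$. The *first-order test* is $\chi_1\le\epsilon_1$. The *second-order test*, for $p\ge2$, also requires $\chi_2\le\epsilon_2$. We write $K$ for the number of iterations preceding the first trial point that passes the test.

Every iterate other than $x^0$ is a trial point, so our lower bounds also hold if only iterates are tested.

Let $E_{j,k}=\|D^jf(z^k)-D^jT_p(z^k;x^{k-1})\|$. Taylor's theorem and the optimality conditions for $d^k$ give, for $1\le j\le\min\{2,p\}$,
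$$
\chi_j(z^k)\le E_{j,k}+\sigma_k\|d^k\|^{p+1-j},\qquad E_{j,k}\le L\|d^k\|^{q-j},\qquad H_k\le(p+1)!\,L\|d^k\|^{\nu-1}. \tag{3}
$$
In particular $d^k\ne0$ for $k\le K$. If $\nu=1$, then $H_k\le L$.

We use the scales
$$
r_j=\Big(\frac{\epsilon_j}{L}\Big)^{\frac1{q-j}},\qquad \Lambda_j=Lr_j^{\nu-1},\qquad N_j=\frac{\Delta}{Lr_j^q},\qquad \kappa_j=\frac{\Lambda_j}{H_0}.
$$
Here $\Lambda_j$ is the order of the tuned parameter, and $N_j=\Delta L^{j/(q-j)}\epsilon_j^{-q/(q-j)}$ is the tuned complexity. Note that $\kappa_jN_j=\Delta/(H_0r_j^{p+1})$.

*Rescaling by $r$* means replacing $f(x)$ by $f(rx)/(Lr^q)$ and dividing all $\sigma_k,H_k$ by $Lr^{\nu-1}$. The iteration is invariant under this change. After rescaling by $r_j$, we have $L=\epsilon_j=1$, $\Delta=N_j$ and $H_0=1/\kappa_j$.

The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$, $\nu$ and the parameter $\alpha$ below.

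## 3 Convergence Analysis for Every Budget

Fix $\alpha>1$ and $M_0=H_0>0$. The methods of He et al. (2025) take $\sigma_k=\alpha M_k$, with the following updates.

- **HAR:** $M_k=\max\{M_{k-1},H_{k-1}\}$.
- **HAR-C:** the same, except that $M_k=\max\{H_0,H_{k-1}\}$ when the budget $B$ divides $k$.
- **HAR-S:** $M_k$ is the largest of $H_0$ and the last $B$ estimates.

All three satisfy
$$
\max\{H_0,H_{k-1}\}\le M_k\le\max\{H_0,\dots,H_{k-1}\}. \tag{4}
$$
Put $\beta=(\alpha+1)/2$. As in their analysis, iteration $k$ is *successful* if $H_k\le\beta M_k$. By (2), its trial point is then accepted and
$$
f(x^{k-1})-f(x^k)\gtrsim M_k\|d^k\|^{p+1}. \tag{5}
$$

**Lemma 3.1.** *Suppose $H_0,\dots,H_n\le\bar M$, and let $U=1+\log_\beta(\bar M/H_0)$. If $S$ of the first $n$ iterations are successful, then $n\lesssim\omega S+U$, where*
$$
\omega=\begin{cases}1&\text{for HAR, and for HAR-C with }B\ge2U,\\ 1+U/B&\text{for HAR-S},\\ U&\text{for HAR-C with }B<2U.\end{cases}
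$$

*Proof.* An unsuccessful iteration gives $M_{k+1}>\beta M_k$. Hence an interval of indices on which $M_k$ is nondecreasing contains at most $U$ unsuccessful iterations. This settles HAR.

A decrease of $M_k$ can only follow a success, so always $n\le S+(S+1)U$. For HAR-C, counting by cycles also gives $n\le S+(n/B+1)U$. If $B\ge2U$, this yields $n\le2S+2U$.

For HAR-S, $M_{k+1}<M_k$ implies that $H_{k-B}$ exceeds each of $H_{k-B+1},\dots,H_k$. It belongs to the windows of these $B$ iterations, so all of them are successful. Remove all maximal runs of at least $B$ successes. At most $S/B+1$ intervals remain, and $M_k$ is nondecreasing on each. Thus $n\le S+(S/B+1)U$. ∎

In every application below, $U\asymp1+\log\kappa$.

**The convex case.** Here HAR attains the usual unaccelerated Hölder rate without knowing $\nu$ or $L$.

**Theorem 3.1.** *Let $f$ be convex, satisfy (1), and have an initial sublevel set of diameter at most $R$. Set*
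$$
r=\Big(\frac{\epsilon}{LR}\Big)^{\frac1{q-1}},\qquad N=\Big(\frac{LR^q}{\epsilon}\Big)^{\frac1{q-1}},\qquad \kappa=\frac{Lr^{\nu-1}}{H_0},
$$
*and assume $N,\kappa\ge1$. Each of the three methods, with any budget, reaches $f(x^k)-f^\star\le\epsilon$ in $O(\omega N+U)$ iterations.*

*Proof.* Rescale by $r$, so that $L=1$ and $R=\epsilon=N$. Let $\delta_k=f(x^k)-f^\star$, and consider iterations with $\delta_k>N$.

If $H_k>M_k$, then $\sigma_k\lesssim\|d^k\|^{\nu-1}$ by (3). Convexity and (3) give
$$
N<f(z^k)-f^\star\lesssim\|d^k\|^{q-1}(N+\|d^k\|).
$$
Hence $\|d^k\|\gtrsim1$ and $H_k\lesssim1$. By (4), all $H_k$ and $M_k$ are bounded above by a constant.

At a success, $f(x^k)\le\min\Omega_k$. Evaluating the model at $\tau(x^\star-x^{k-1})$ gives
$$
\delta_k\le(1-\tau)\delta_{k-1}+C\big[(\tau N)^q+(\tau N)^{p+1}\big],\qquad 0\le\tau\le1.
$$
Taking $\tau=1$ shows that $\delta_k\lesssim N^{p+1}$ after the first success.

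At a later success, write $\delta_{k-1}=Ns^p$ with $1\le s\lesssim N$, and take $\tau=cs/N$. For small $c$, we have $\tau\le1$ and the last term is at most $\tau\delta_{k-1}/2$. Therefore $(N/\delta_k)^{1/p}$ increases by at least $c/(2pN)$. This quantity is nondecreasing and stays below one, so $S\lesssim N$. Apply Lemma 3.1. ∎

**The nonconvex case.** Let $r$ be the smallest $r_j$ among the tested orders, and let $N,\kappa$ be the corresponding $N_j,\kappa_j$. In the upper bounds we assume $N\ge1$ and $\kappa_j\ge1$ for each tested order. For $\nu=1$ the latter means $H_0\le L$. For $\nu<1$ it holds for all small tolerances.

**Lemma 3.2.** *After rescaling by $r$, every $k\le K$ satisfies $H_k\lesssim1$, $M_k\lesssim1$ and $\|d^k\|\gtrsim1$.*

*Proof.* The rescaled tolerances are at least one. By (3), for some tested $j$,
$$
1<\|d^k\|^{q-j}+\sigma_k\|d^k\|^{p+1-j}. \tag{6}
$$
If $H_k>M_k$, then $\sigma_k\lesssim\|d^k\|^{\nu-1}$. Thus (6) gives $\|d^k\|\gtrsim1$, and so $H_k\lesssim1$. Since $H_0\le1$, the first two claims follow from (4). Inserting $\sigma_k\lesssim1$ into (6) gives the third. ∎

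**Theorem 3.2.** *Let $f$ satisfy (1).*

1. *For each of the three methods and every budget, $K\lesssim\kappa N$.*
2. *If $p=1$, then $K\lesssim\omega N_1+U$.*
3. *If $p\in\{2,3\}$, then HAR with the second-order test has $K\lesssim\kappa_1N_1+N_2+U$.*

*Proof.* Rescale by $r$.

(1) Group each success $k$ with the $m$ unsuccessful iterations immediately before it. Then $M_k\ge\beta^mH_0\gtrsim(m+1)H_0$. By (5) and Lemma 3.2, this group of $m+1$ iterations decreases $f$ by at least $c(m+1)/\kappa$. The total decrease is at most $N$. At most $U\lesssim\kappa$ iterations remain after the last success.

(2) Every success after the first starts at an earlier trial point, where $\|\nabla f\|>1$. By (2), it decreases $f$ by at least $1/(2\sigma_k)\gtrsim1$. Apply Lemma 3.1.

(3) For all but $2U+1$ indices $k\le K$, both $k$ and $k+1$ are successful and at most $K$. Fix such an index.

Suppose $\chi_2(x^k)>\epsilon_2$, and let $v$ be a unit eigenvector for the smallest Hessian eigenvalue. Averaging the model over $\pm\tau v$ cancels its odd terms. Since $p\le3$,
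$$
\Omega_{k+1}(0)-\min\Omega_{k+1}\ge\frac{\tau^2}{2}-\frac{\sigma_{k+1}\tau^{p+1}}{(p+1)!}\gtrsim1
$$
for a small constant $\tau$. By (2), there are $O(N)$ such indices.

Otherwise $\chi_1(x^k)>\epsilon_1$. By (3), either $\|d^k\|\gtrsim r_1$ or $\sigma_k\|d^k\|^p\ge1/2$. By (5) and Lemma 3.2, the decrease at iteration $k$ is at least $cH_0r_1^{p+1}$ in the first case and at least $c$ in the second. These cases account for $O(\kappa_1N_1+N)$ indices. ∎

## 4 Lower Bounds

All our examples use the same building blocks. Let $\rho\ge1$ be a large constant.

- Fix a smooth $V:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.
- Let $Z(y)=y\,\zeta(y/\rho)$, where $\zeta:\mathbb R\to[0,1]$ is smooth, compactly supported, and equal to $1$ near $0$.

Given $0=t_1<\dots<t_{m+1}$ with gaps at least $\rho$, and $\gamma_1,\dots,\gamma_m\in[0,4]$, put $\gamma_0=\gamma_{m+1}=0$ and
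$$
V_b(t)=V\Big(\frac{t-t_b+\rho}{\rho}\Big),\qquad h(t)=-\sum_{b=1}^{m+1}(\gamma_b-\gamma_{b-1})(t-t_b)V_b(t). \tag{7}
$$
The $V_b$ vary on disjoint intervals. Thus $h$ is affine with slope $-\gamma_b$ near $[t_b,t_{b+1}-\rho]$, and this affine function takes the value $h(t_{b+1})$ at $t_{b+1}$. Moreover,
$$
|h^{(i)}|\le C\rho^{1-i}\quad(1\le i\le p+1),\qquad h(0)-\inf h\le\sum_b\gamma_b(t_{b+1}-t_b)+4\rho. \tag{8}
$$

To verify (1), we use the following implication for $j\le p$:
$$
\|D^iF\|\le C\rho^{j-i}\ \ (i=p,p+1)\quad\Longrightarrow\quad\|D^pF(x)-D^pF(y)\|\le2C\rho^{j-q}\|x-y\|^\nu. \tag{9}
$$
It follows by separating $\|x-y\|\le\rho$ from $\|x-y\|>\rho$. In each application $C$ is independent of $\rho$, and we fix $\rho$ so that $2C\rho^{j-q}\le1$. We then fix $c_0\in(0,1]$ with $c_0(\sqrt2\rho)^p\le4$.

**A planar example.** Even with exact predictions, a step may make progress only in proportion to its parameter.

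**Theorem 4.1.** *Let $j\in\{1,2\}$, $p\ge2j$, and $\sigma_1,\dots,\sigma_n\in(0,c_0\Lambda_j]$. There is a function on $\mathbb R^2$ satisfying (1), with*
$$
f(x^0)-\inf f\lesssim Lr_j^q\Big(1+\sum_{k=1}^n\sigma_k/\Lambda_j\Big),
$$
*on which these parameters give $H_k=0$ and $\chi_j(z^k)>\epsilon_j$ for all $k\le n$. Each subproblem has a unique global minimizer.*

*Proof.* Rescale by $r_j$. In (7), take $m=n$, $t_k=(k-1)\rho$ and $\gamma_k=\sigma_k\rho^p/p!\le4$. Fix a smooth $1$-periodic function $P$ with $P(s)=1-s$ near $0$. Define
$$
f(t,y)=h(t)-2P(t/\rho)Z(y)^j+Ay^{2j},\qquad A=\frac{4}{\rho\min_{1\le k\le n}\gamma_k},\qquad x^0=(0,0).
$$
The last term has constant $p$th derivative because $2j\le p$. The other terms satisfy (9), so (1) holds. The middle term is bounded and the last is nonnegative, so the gap estimate follows from (8).

Suppose $x^{k-1}=(t_k,0)$. Near this point $f$ is a polynomial of degree at most $p$, and
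$$
\Omega_k(\rho s,y)-f(x^{k-1})=-\gamma_k\rho s-2(1-s)y^j+Ay^{2j}+\frac{\sigma_k}{(p+1)!}(\rho^2s^2+y^2)^{\frac{p+1}2}.
$$
Bernoulli's inequality gives $|s|^{p+1}\ge1+\frac{p+1}2(s^2-1)$. Dropping $y^2$ from the regularizer, we obtain
$$
\Omega_k(\rho s,y)-\Omega_k(\rho,0)\ge\frac{\gamma_k\rho}{2}(1-s)^2-2(1-s)y^j+Ay^{2j}.
$$
The right side is a positive definite form in $(1-s,y^j)$, since $A\gamma_k\rho/2\ge2$. Hence $d^k=(\rho,0)$ is the unique minimizer.

By the construction of $h$, the Taylor value at $z^k=(t_{k+1},0)$ is exact. Thus $H_k=0$, and the step is accepted by (2). Finally, $\partial_yf(z^k)=-2$ if $j=1$, and $\partial_y^2f(z^k)=-4$ if $j=2$. ∎

**Corollary 4.1.** *Let $p\ge2j$ and $\kappa_j,N_j\ge C$. For HAR, HAR-C and HAR-S with any budget, the worst-case value of $K$ is $\Omega(\kappa_jN_j)$ whenever order $j$ is tested. Under these conditions, it is*
$$
\Theta\Big(\frac{\Delta}{H_0}\Big(\frac L{\epsilon_1}\Big)^{\frac{p+1}{p+\nu-1}}\Big)
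$$
*for the first-order test with $p\ge2$, and $\Theta(\kappa_1N_1+\kappa_2N_2)$ for the second-order test with $p\ge4$.*

*Proof.* While the measured estimates vanish, (4) forces $\sigma_k=\alpha H_0$. Apply Theorem 4.1 with $n=\lfloor c\kappa_jN_j\rfloor$. The upper bounds are Theorem 3.2(1). ∎

By Theorem 3.2(2) and (3), the condition $p\ge2j$ cannot be weakened for HAR.

When $H_k=0$, the ratios tested by ARC and AR$p$ are at least one, and the Nesterov–Polyak line search accepts its first trial. Their standard updates after such a step have the form below.

**Corollary 4.2.** *Consider a method that accepts each step with $H_k=0$ and then sets $\sigma_{k+1}=\max\{\sigma_{\min},\theta\sigma_k\}$, where $0<\theta<1$. Let $p\ge2j$, $\sigma_{\min}\le\sigma_1\le c_0\Lambda_j$ and $N_j\ge C/(1-\theta)$. If order $j$ is tested, then in the worst case $K\gtrsim N_j\Lambda_j/\sigma_{\min}$. If $\sigma_{\min}=0$, then $K$ is unbounded for fixed $L,\Delta,\epsilon_j$.*

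*Proof.* Use Theorem 4.1 and $\sum_{k\le n}\sigma_k\le n\sigma_{\min}+\sigma_1/(1-\theta)$. ∎

**Remark 4.1.** For $j=1$ and $\sigma_k=\alpha H_0$, the example has $A\asymp\kappa_1$. In the original units, its Hessian is therefore $O(L^2r_1^{p+2\nu-3}/H_0)$. For $p=2$ and $\nu=1/2$, HAR needs order $\epsilon_1^{-2}$ iterations even with uniformly bounded Hessians. This is the order of gradient descent, whereas the tuned order is $\epsilon_1^{-5/3}$.

Two variables are necessary when $p=2$. In one variable the bracket in (2) is at least $|f'(x^{k-1})||d^k|/2$, so Lemmas 3.1 and 3.2 give $K\lesssim N_1+U$ for HAR.

**Arbitrary parameter sequences.** A more general rule could try to expose the hidden gradient by occasionally choosing a very large parameter. The next construction handles every sequence. Put
$$
\varphi(s)=\min\{s,s^{-1/p}\}.
$$

**Theorem 4.2.** *Let $p\ge2$ and $\sigma_1,\dots,\sigma_n>0$. There is a function of at most $n+2$ variables satisfying (1), with*
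$$
f(x^0)-\inf f\lesssim Lr_1^q\Big(1+\sum_{k=1}^n\varphi(\sigma_k/\Lambda_1)\Big),
$$
*on which these parameters give $H_k=0$ and $\|\nabla f(z^k)\|>\epsilon_1$ for all $k\le n$. Each subproblem is strictly convex.*

*Proof.* Rescale by $r_1$. Call $k$ *low* if $\sigma_k\le c_0$, and *high* otherwise. Append the low parameter $\sigma_{n+1}=c_0$. Divide the indices into blocks $b=1,\dots,m$, each consisting of zero or more high indices followed by one low index.

*Step 1: one block.* Let $\sigma$ be the low parameter of the block, and set
$$
\ell=\sigma+\sum_{k\text{ high in the block}}(4\,p!/\sigma_k)^{1/p}.
$$
Summing over the blocks gives
$$
\sum_b\ell_b\lesssim1+\sum_{k\le n}\varphi(\sigma_k). \tag{10}
$$
Starting at the origin, run the iterations of the block on
$$
G(t,y)=-\gamma t-4y+\frac{y^2}{2\ell},\qquad\gamma\ge0.
$$
A step $d=(u,w)$ from $(t,y)$ satisfies
$$
\lambda u=\gamma,\qquad(\lambda+1/\ell)w=4-y/\ell,\qquad\lambda=\sigma_k\|d\|^{p-1}/p!.
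$$
Hence $0\le y<4\ell$, $0<w<4\ell$ and $\lambda w\le4$ throughout.

The steps depend continuously on $\gamma$. The last value of $u$ is zero at $\gamma=0$ and tends to infinity with $\gamma$. Choose $\gamma$ so that it equals $\rho$. There are two cases for this last step.

- If $w\le\rho$, then $\gamma=\lambda\rho\le\sigma(\sqrt2\rho)^p\le4$.
- If $w>\rho$, then $\gamma\le\lambda w\le4$ and $\ell>1/4$.

In both cases $\gamma\le4$ and $\gamma\lesssim\ell$.

At a high index, $\sigma_ku^p/p!\le\lambda u\le4$, and likewise $\sigma_kw^p/p!\le4$. The high steps therefore move each coordinate by at most $\ell$ in total. In particular, $|\partial_yG|\ge3$ after each of them. The block ends at a point $(a+\rho,e)$ with $0\le a\le\ell$ and $0<e<4\ell$. Put $g=4-e/\ell\in(0,4)$.

*Step 2: joining the blocks.* Give each block its own coordinate $y_b$. In (7), use the slopes $\gamma_b$ and the points $t_{b+1}=t_b+a_b+\rho$. Set $x^0=0$ and
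$$
f(t,y)=h(t)+\sum_{b=1}^m\Big[\frac{y_b^2}{2\ell_b}-4y_b+4\big(1-V_b(t)\big)Z(y_b)+g_bV_{b+1}(t)Z(y_b-e_b)\Big].
$$
The first cutoff term cancels the gradient in $y_b$ before block $b$. The second cancels what is left of it afterwards.

The terms $y_b^2/(2\ell_b)-4y_b$ do not affect (1). Near any point, at most one $V_b$ is nonconstant, and the terms containing it involve at most three variables. The remaining terms are separable. Their derivatives of order $i\ge2$ are diagonal tensors, whose norm is the largest absolute entry. Thus (9) applies with $j=1$ and a constant independent of $m$, which proves (1).

Since $|Z(y)|\le|y|$, the $b$th bracket is at least
$$
\frac{y_b^2}{2\ell_b}-12|y_b|-16\ell_b\ge-88\ell_b.
$$
Also $f(x^0)=0$ and $\gamma_b(a_b+\rho)\lesssim\ell_b$. The gap estimate follows from (8) and (10).

*Step 3: the trajectory.* Suppose an iteration of block $b$ starts with $t\in[t_b,t_b+a_b]$, $y_i=e_i$ for $i<b$, and $y_i=0$ for $i>b$. Near this point, up to a constant, $f$ equals
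$$
G_b(t-t_b,y_b)+\sum_{i<b}\frac{(y_i-e_i)^2}{2\ell_i}+\sum_{i>b}\frac{y_i^2}{2\ell_i}.
$$
This convex quadratic is the Taylor polynomial. The unique step changes only $(t,y_b)$ and agrees with Step 1.

After a high step, the same formula holds at the trial point, so $H_k=0$ and $\|\nabla f(z^k)\|\ge3$.

After the low step, $V_{b+1}$ has changed from $0$ to $1$. It multiplies only $t-t_{b+1}$, $Z(y_b-e_b)$ and, if $b<m$, $Z(y_{b+1})$. All of these vanish at the trial point, so again $H_k=0$. If $b<m$, then $\partial f/\partial y_{b+1}=-4$ there. The low index of block $m$ is $n+1$, for which no gradient bound is needed.

Every step is accepted by (2), which completes the induction. ∎

The function $\varphi$ is best possible. In rescaled units, (3) shows that $\|\nabla f(z^k)\|>1$ forces $\|d^k\|\gtrsim\min\{1,\sigma_k^{-1/p}\}$. By (2),
$$
H_k\le\sigma_k/2\ \text{ and }\ \|\nabla f(z^k)\|>1\quad\Longrightarrow\quad f(x^{k-1})-f(x^k)\gtrsim\varphi(\sigma_k). \tag{11}
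$$

**The best use of the history.** Let $\nu=1$ and use the first-order test. Suppose we know that $L\in[L_-,L_+]$, where $\bar\kappa=L_+/L_-\ge2$.

**Definition 4.1.** An *estimate-driven rule* is a sequence of maps $\sigma_k=\Phi_k(H_1,\dots,H_{k-1})>0$. The maps are arbitrary and may depend on $p,\epsilon_1,L_-,L_+$. The *overhead* of the rule is
$$
\limsup_{\Delta\to\infty}\ \sup_{L\in[L_-,L_+]}\ \sup_f\ \frac K{N_1},
$$
where $f$ ranges over functions in all dimensions that satisfy (1) and have initial gap at most $\Delta$.

**Theorem 4.3.** *Let $p\ge2$. The least overhead of an estimate-driven rule is $\Theta(\log\bar\kappa)$. Among rules whose parameter never decreases, it is $\Theta(\bar\kappa^{1/(p+1)})$.*

*Proof.* Let $\sigma_k=\Phi_k(0,\dots,0)$. On the function supplied by Theorem 4.2, the rule generates exactly this sequence. Thus, for every $n$ and $L$, we can force $K\ge n$ whenever
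$$
N_1\ge C\Big(1+\sum_{k\le n}\varphi(\sigma_k/L)\Big).
$$

For any $s>0$, we have $\sum_{i\in\mathbb Z}\varphi(2^{-i}s)\lesssim1$. Average over $L=2^iL_-$ with $0\le i\le\log_2\bar\kappa$. One of these values satisfies $\sum_{k\le n}\varphi(\sigma_k/L)\lesssim n/\log\bar\kappa$. Letting $n\to\infty$ proves the first lower bound.

If $\sigma_k$ is nondecreasing, it has a limit $\sigma_\infty\in(0,\infty]$. Then $n^{-1}\sum_{k\le n}\varphi(\sigma_k/L)\to\varphi(\sigma_\infty/L)$, with $\varphi(\infty)=0$. Since
$$
\min\big\{\sigma_\infty/L_+,\ (L_-/\sigma_\infty)^{1/p}\big\}\le\bar\kappa^{-1/(p+1)},
$$
one of $L=L_+$ and $L=L_-$ gives the second lower bound.

For the first upper bound, cycle through $\sigma=2^iL_-$ for $1\le i\le\lceil\log_2\bar\kappa\rceil+1$. No iteration increases $f$. Each cycle contains a parameter in $[2L,4L]$, to which (11) applies. Hence there are $O(N_1+1)$ cycles.

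For the second, use HAR with $\alpha=2$ and $H_0=L_-\bar\kappa^{p/(p+1)}$. If $L\ge H_0$, Theorem 3.2(1) gives overhead $O(L/H_0)$. If $L<H_0$, apply that theorem with $H_0$ as the Lipschitz constant to get $O((H_0/L)^{1/p})$. Both quantities are $O(\bar\kappa^{1/(p+1)})$. ∎

The rule attaining $\log\bar\kappa$ never reads the estimates. For $p\ge2$, their entire history therefore improves the optimal overhead by at most a constant factor. For $p=1$, in contrast, HAR with $H_0=L_-$ has bounded overhead by Theorem 3.2(2).

## 5 A Corrected Estimate and the Cost of a Budget

The examples show what information is missing. If $z^k$ is accepted, define
$$
\widehat H_k=\max\Big\{H_k,\ \frac{E_{1,k}}{\|d^k\|^p},\ \frac{E_{2,k}}{\|d^k\|^{p-1}}\Big\},
$$
omitting the last entry when $p=1$. Otherwise set $\widehat H_k=H_k$. The derivatives in this formula are already needed for the next model. He et al. (2025) use the gradient remainder in their accelerated convex method.

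**Theorem 5.1.** *Replace $H_k$ by $\widehat H_k$ in HAR, HAR-C or HAR-S. For every $p$, $\nu$ and budget, and for either test,*
$$
K\lesssim\omega N+U.
$$
*In particular, corrected HAR has $K\lesssim\max_jN_j+\log\kappa$, with the maximum over the tested orders.*

*Proof.* Define success using $\widehat H_k$. Since $H_k\le\widehat H_k\lesssim L\|d^k\|^{\nu-1}$, inequality (5) and Lemmas 3.1 and 3.2 remain valid.

Rescale by $r$. A successful trial is accepted, so $E_{j,k}\le\beta M_k\|d^k\|^{p+1-j}$. If it fails the test of order $j$, then (3) gives $M_k\|d^k\|^{p+1-j}\gtrsim1$. By (5) and Lemma 3.2, it decreases $f$ by at least $c\|d^k\|^j\gtrsim1$. Hence $S\lesssim N$, and Lemma 3.1 applies. ∎

**Remark 5.1.** For the second-order test with $p\ge4$, the Hessian entry cannot be dropped. In Theorem 4.1 with $j=2$ and constant $\sigma_k$, both $H_k$ and $E_{1,k}$ vanish for all $k<n$.

Once the factor $\kappa$ is removed, the cost of forgetting becomes visible.

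**Theorem 5.2.** *Use the first-order test and either estimate. Let $\kappa\ge C$ and $N\ge C\kappa^{1/p}$. There is an integer $m=\lfloor\log_{\alpha(p+1)}(c\kappa)\rfloor$ such that the following hold in the worst case over univariate functions.*

1. *HAR-S has $K\gtrsim(1+m/B)N$. The case $B=\infty$ is HAR.*
2. *HAR-C has $K\gtrsim mN$ whenever $B$ divides $m+1$.*

*Proof.* Rescale by $r_1$. Put $u(M)=(2\,p!/(\alpha M))^{1/p}$ and $\Gamma_0=\alpha(p+1)$. Let $m$ be the largest integer with $u(\Gamma_0^mH_0)\ge\rho$, and let $\Gamma=(1-\eta)\Gamma_0$ for a small $\eta>0$.

Generate $M_k$ by the rule of the method, prescribing the estimates as follows.

- If $M_k<\Gamma^mH_0$, set $H_k=\Gamma M_k$ and call $k$ *idle*.
- Otherwise set $H_k=0$ and call $k$ *exact*.

The resulting pattern does not depend on $\eta$. All lengths $u_k=u(M_k)$ lie between $\rho$ and $u(H_0)\asymp\kappa^{1/p}$. For small $\eta$, exact iterations have $u_k\lesssim1$.

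Let $n$ be the index of the $s$th exact iteration, where $s=\lfloor cN\rfloor$. Put $x^k=u_1+\dots+u_k$. Take $h$ from (7) with the single slope $\gamma_1=2$ and $t_2=x^n+\rho$, and define
$$
f(t)=h(t)+\sum_{k\le n,\ k\text{ idle}}2(1-\eta)u_k\,V\Big(\frac{t-x^{k-1}}{u_k}\Big).
$$
The summands vary on disjoint intervals, so (9) gives (1).

Near each $x^k$, the function is affine with slope $-2$. Thus step $k$ has length $u_k$, its trial point fails the test, and the derivative remainders vanish. An idle step has Taylor error $2(1-\eta)u_k$, which gives the prescribed $H_k$, and it decreases $f$ by $2\eta u_k$. An exact step decreases $f$ by $2u_k$. All steps are accepted.

Between consecutive iterates, $f\ge f(x^{k-1})-2u_k$. Also $f\ge f(0)$ to the left of $0$, and $f\ge f(x^n)-6\rho$ to the right of $x^n$. For small $\eta$, the initial gap is therefore $O(s+\kappa^{1/p})$, which is at most $N$.

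It remains to count. HAR-S alternates $m$ idle and $B$ exact iterations, so $n\ge s(1+m/B)$. If $B$ divides $m+1$, HAR-C begins with $m$ idle and $B$ exact iterations. It then alternates $m$ idle iterations with a single exact one. Since $B\le m+1\le s/2$, we get $n\gtrsim ms$. ∎

For the corrected methods, the sliding window thus costs exactly $\Theta(1+\log\kappa/B)$. Cyclic refreshing can cost $\Theta(\log\kappa)$ even with $B=m+1\asymp\log\kappa$.

## 6 Conclusion

For nonconvex tensor methods of order at least two, accurate function-value predictions do not certify that the regularization parameter is large enough. We determined the resulting loss for HAR with every budget, and for the best deterministic use of its estimates. The planar example also shows that the dependence on the parameter floor in the classical bounds is real. Derivative remainders remove the loss. Theorem 4.3 concerns deterministic rules in unbounded dimension, and its analogues for randomized rules and for fixed dimension remain open.
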